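\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathrm F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\dC}{d_{\mathrm{cvx}}}
\newcommand{\Dsh}{D_{\mathrm{sh}}}
\newcommand{\Dloc}{D_{\mathrm{loc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\EC}{EC}

\begin{document}

\title{Learning an Elliptical Distribution on All Convex Sets at the Gaussian Rate, for an Arbitrary Radial Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model of Chen and Xu for stochastic programming under elliptical ambiguity converts the data into pseudo-radii at a candidate location and shape, and recombines them with uniform directions. We ask how accurate the resulting distribution can be on all convex sets simultaneously, when nothing is assumed about the radial distribution. We first give a formula, sharp up to universal constants, for the error caused by a wrong location and shape. It involves the L\'evy concentration functions of the radius and of its logarithm. Our proof also shows that, between two elliptical distributions, the discrepancy on all convex sets is bounded by a universal multiple of the discrepancy on intersections of two quadric regions. We deduce that the minimax error from $n\ge p^2$ observations in dimension $p$ is of order $p/\sqrt n$. This is the rate for Gaussian distributions, with no logarithmic loss, and it needs no density, smoothness or moment condition. Even when the center is known, shape estimators that use only directions, such as Tyler's estimator and its Gibbs posterior, have a worst-case error that does not tend to zero. The optimal rate is nevertheless attained in polynomial time, by refining Tyler's estimator with at most $\sqrt n/p$ linear programs. As an application, the cost distributions of all decisions in a stochastic program are estimated at this rate, whatever the decision set, if the cost is quasi-convex in the random vector.
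\end{abstract}

\section{Introduction}

Many quantities in stochastic programming are probabilities of convex sets. Examples are the probability that a system of constraints, convex in the random vector $\xi\in\R^p$, is satisfied, and the distribution function of a recourse cost that is convex in $\xi$. An estimated distribution that is accurate on every convex set can be used for all such problems at once. The empirical distribution does not have this property. If $\xi$ is uniform on a sphere, the convex hull of the sample has empirical probability one and true probability zero for every sample size.

Elliptical symmetry offers a remedy. Suppose that $\xi=\mu_0+r\Sigma_0^{1/2}U$, where $U$ is uniform on the unit sphere and independent of the radius $r$. For a candidate $\theta=(\mu,\Sigma)$, \citet{CX} form the pseudo-radii $\|\Sigma^{-1/2}(\xi_i-\mu)\|$ and pair them with uniform directions. This gives the nominal distribution of their composite Bayesian risk--distributionally robust optimization (CBR--DRO) model. They draw $\theta$ from a Gibbs posterior whose estimating equations remove the radius, and they prove that this posterior is consistent. At the true parameter, the nominal distribution is accurate to $O(n^{-1/2})$ on all convex sets, because a convex set meets each ray in an interval. This paper answers the following question.
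\begin{quote}
\emph{How close must $\theta$ be to the truth for the nominal distribution to remain accurate on all convex sets, and can such a $\theta$ always be found from the data?}
\end{quote}

There are two difficulties. The first is \emph{statistical}. If the radial distribution puts mass in a thin shell, a tiny parameter error moves that mass out of the shell. No prescribed parameter accuracy therefore suffices for all radial distributions. Thin shells also make the parameters easier to estimate, and one has to show that this gain always matches the need. The second difficulty is \emph{computational}. The relevant shell may hold a vanishing fraction of the sample, and different shells may be relevant for the location and for the shape.

The existing rates for estimating an entire elliptical distribution rest on radial regularity. \citet{BL} use Gaussian mixture sieves. The closest work is that of \citet{XS}, who use fitted radii to estimate log-concave elliptical densities. Up to logarithms, their squared Hellinger risk bounds are $p^{3/2}/n^{1/2}$ in the worst case and $n^{-4/5}+p^3/n$ for smooth generators. More recently, \citet{BMR} obtained root-$n$ rates in a transport metric, under conditions on the radial distribution and with dimension-dependent constants. Some condition is unavoidable for those losses, since an arbitrary distribution on the half-line cannot be estimated at a uniform rate in either of them. For Gaussian distributions, the minimax rate in total variation is $p/\sqrt n$ \citep{DMR20}. Sharp results for arbitrary radial distributions are available for the shape matrix \citep{FM,LR}, but we will see that they do not yield an accurate distribution. Finally, \citet{KS} compare the empirical distribution with its symmetrization in order to test ellipticity. We know of no earlier estimator that is even uniformly consistent on convex sets over the whole elliptical model.

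Our contributions are the following.
\begin{itemize}
\item \textbf{The error of pseudo-radii.} Theorem~\ref{thm:formula} determines the error caused by any wrong parameter, up to universal constants, in a distance that dominates the convex-set distance. It also shows that four nested families of sets detect this error.
\item \textbf{The minimax rate.} Theorems~\ref{thm:residual} and~\ref{thm:lower} show that the optimal error is of order $p/\sqrt n$, and that estimating the shape from directions alone cannot attain it.
\item \textbf{A polynomial-time estimator.} Theorem~\ref{thm:algo} attains the optimal rate by linear programming, with no tuning parameter.
\end{itemize}

Section~\ref{sec:prel} introduces the distances. Sections~\ref{sec:formula}--\ref{sec:comp} present the three contributions in turn, and Section~\ref{sec:app} applies them to stochastic programming. The proofs are in Appendix~\ref{sec:proofs}.

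\medskip
\noindent\textbf{Notation.} Throughout, $p\ge2$ and $\eps=p/\sqrt n$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\F$, and $x_\pm=\max(\pm x,0)$. The uniform distribution on the unit sphere is $\sigma$. We let $U\sim\sigma$ and write $W$ for its first coordinate. The letters $c,C$ denote positive universal constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$.

\section{Preliminaries}\label{sec:prel}

\subsection{Elliptical Distributions and Pseudo-radii}

A parameter is a pair $\theta=(\mu,\Sigma)$ with $\mu\in\R^p$ and $\Sigma\succ0$. For a distribution $F'$ on $[0,\infty)$, let $\EC(\mu,\Sigma,F')$ be the law of $\mu+r\Sigma^{1/2}U$, where $r\sim F'$ is independent of $U$. Let $\mathcal E(\theta)$ be the set of these laws as $F'$ varies. The true distribution is always
\[
P=\EC(\mu_0,\Sigma_0,F),\qquad \theta_0=(\mu_0,\Sigma_0),
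\]
where $F$ is an \emph{arbitrary} distribution on $(0,\infty)$. It may have atoms or a singular part, and it need not have any moment.

Put $r_\theta(x)=\|\Sigma^{-1/2}(x-\mu)\|$. For any distribution $Q$ on $\R^p$, let $S_\theta Q$ be the member of $\mathcal E(\theta)$ whose radial distribution is the law of $r_\theta$ under $Q$. If $P_n$ is the empirical distribution of the data, then $S_\theta P_n$ is the nominal distribution described in the introduction.

\subsection{Distances between Distributions}

Let $\mathcal V$ be the class of Borel functions on $\R^p$ whose restriction to every line has total variation at most one. Let $\mathcal A$ be the class of sets $\{q_1>0,\ q_2>0\}$, where $q_1,q_2$ are polynomials of degree at most two. Define
\[
d(Q,Q')=\sup_{f\in\mathcal V}|\E_Qf-\E_{Q'}f|,\qquad \dA(Q,Q')=\sup_{T\in\mathcal A}|Q(T)-Q'(T)|,
\]
and let $\dC$ be the analogous supremum over convex Borel sets. All three distances are affine invariant. Functions in $\mathcal V$ have oscillation at most one. On a line, the indicator of a convex set has variation at most two, and that of a set in $\mathcal A$ at most four. Hence
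\begin{equation}\label{eq:compare}
d\le1,\qquad \dC\le2d,\qquad \dA\le4d .
\end{equation}
Our upper bounds are for $d$, so they also cover Boolean combinations of a bounded number of convex sets.

The class $\mathcal A$ has Vapnik--Chervonenkis dimension $O(p^2)$. Thus, if $Q_n$ is the empirical distribution of $n$ independent draws from any $Q$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
\dA(Q_n,Q)\lesssim\sqrt{(p^2+\log(1/\delta))/n};
\end{equation}
see \citet[Chapters 2--4]{DL}. By the example of the sphere, no such bound holds for $d$ or $\dC$.

\section{Pseudo-radii under Parameter Error}\label{sec:formula}

For a candidate $\theta=(\mu,\Sigma)$, put $M=\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}$. We measure the shape and location errors by the affine invariant quantities
\[
\alpha=\Big\|\frac{pM}{\tr M}-I\Big\|_\F,\qquad \beta=\sqrt p\,\|\Sigma_0^{-1/2}(\mu-\mu_0)\| .
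\]
The concentration functions of $r$ and $\log r$ are
\[
L(h)=\sup_{t\ge0}F((t,t+h]),\qquad L^*(h)=\sup_{t>0}F((t,te^h]).
\]
Define $D(\theta)=\Dsh(\alpha)+\Dloc(\beta)$, where
\[
\Dsh(\alpha)=\min(1,\alpha)+L^*\Big(\frac\alpha p\Big),\qquad
\Dloc(\beta)=\int\min\Big(1,\frac\beta r\Big)F(dr)+L\Big(\frac\beta p\Big).
\]
The functions $L,L^*,\Dsh,\Dloc$ are nondecreasing and subadditive. Multiplying an argument by a constant therefore changes the value by at most a constant factor, which we use without comment. Also, $D(\theta)$ does not depend on how the scale is divided between $\Sigma_0$ and $F$.

With $y=x-\mu$ and $t\ge0$, let $\mathcal T(\theta_0,\theta)\subset\mathcal A$ consist of the sets
\begin{align*}
T_t^\pm&=\{x:\ y^\top\Sigma_0^{-1}y>t^2,\ \ \pm(\mu_0-\mu)^\top\Sigma_0^{-1}y>0\},\\
T_t^0&=\{x:\ y^\top\Sigma^{-1}y>t^2\},\\
T_t^1&=T_t^0\cap\{x:\ p\,y^\top\Sigma_0^{-1}y<(\tr M)\,y^\top\Sigma^{-1}y\}.
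\end{align*}

\begin{theorem}[Error of pseudo-radii]\label{thm:formula}
For every $P$ and every $\theta$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $D(\theta)\lesssim\inf_{Q\in\mathcal E(\theta)}d(P,Q)\le d(P,S_\theta P)\lesssim D(\theta)$.
\item For every $Q\in\mathcal E(\theta)$,
\[
d(P,Q)\lesssim\sup_{T\in\mathcal T(\theta_0,\theta)}|P(T)-Q(T)|\le\dA(P,Q).
\]
\end{enumerate}
\end{theorem}

The first term in each of $\Dsh$ and $\Dloc$ measures the distortion of the directions. The second is the largest mass of a shell whose width is comparable to the error in the pseudo-radii. The infimum in (i) shows that no other radial distribution can compensate for a wrong parameter. Part (ii) is what makes estimation possible: within the elliptical model, a class of infinite Vapnik--Chervonenkis dimension is controlled by one of dimension $O(p^2)$, with a constant that does not depend on $p$.

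\section{Construction of the Estimator}\label{sec:est}

\subsection{An Estimating Equation that Retains the Radius}

The true parameter solves $P=S_\theta P$. We use the empirical residual of this equation,
\[
\Psi_n(\theta)=\dA(P_n,S_\theta P_n).
\]
Its minimizer is a minimum distance estimator in the tradition of \citet{Y}. The next theorem shows that the residual is also an observable two-sided estimate of the error at every $\theta$.

\begin{theorem}[Upper bound]\label{thm:residual}
Let $P_n$ be the empirical distribution of any $n$ points, and put $e_n=\dA(P_n,P)$. Then $\Psi_n(\theta_0)\le5e_n$, and for all $\theta$,
\begin{equation}\label{eq:cert}
\tfrac14\big(\Psi_n(\theta)-e_n\big)\le d(S_\theta P_n,P)\lesssim\Psi_n(\theta)+e_n .
\end{equation}
In particular, let the points be an i.i.d.\ sample from $P$ in which at most $\gamma n$ points have been replaced arbitrarily, and let $\Psi_n(\hat\theta)\le\inf\Psi_n+n^{-1/2}$. Then with probability at least $1-\delta$,
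\[
d(S_{\hat\theta}P_n,P)\lesssim\gamma+\sqrt{(p^2+\log(1/\delta))/n}.
\]
\end{theorem}

\subsection{Lower Bounds and Comparison with Directional Estimators}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge p^2$, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ from $P$.
\begin{enumerate}[label=(\roman*)]
\item For every estimator $\hat P$ there is a centered Gaussian $P$ for which $\dC(\hat P,P)\gtrsim p/\sqrt n$ with probability at least $1/8$.
\item Let $\mu_0=0$ be known, and let $\hat\Sigma$ be a possibly randomized function of the directions $\xi_i/\|\xi_i\|$. There is a $\Sigma_0$ such that for every $F$, with probability at least $1/8$,
\[
\inf_{Q\in\mathcal E(0,\hat\Sigma)}d(P,Q)\gtrsim\frac p{\sqrt n}+L^*\Big(\frac1{\sqrt n}\Big).
\]
If $F$ is concentrated on $(1,e^{c/\sqrt n}]$, then on the same event $\dC(P,Q)\ge c$ for all $Q\in\mathcal E(0,\hat\Sigma)$.
\end{enumerate}
\end{theorem}

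Thus $p/\sqrt n$ is the minimax rate for both $d$ and $\dC$. Part (ii) covers the estimator of \citet{T}. It also covers a draw from the shape posterior of \citet{CX} with the center fixed at its true value, for any prior and learning rate. The distribution in its last sentence can be chosen to have a bounded density, as they assume.

Part (ii) is sharp. Tyler's estimator has $\alpha\lesssim p/\sqrt n$ with probability $0.99$ when $n\ge Cp^2$ \citep{FM}, so Theorem~\ref{thm:formula} gives the matching upper bound. With a known center, directions therefore suffice for the optimal rate in $d$ exactly when $L^*(n^{-1/2})\lesssim p/\sqrt n$. This holds if $\log r$ has a density bounded by $Cp$, as in the Gaussian case. It fails for the Pearson type II densities proportional to $(1-x^\top\Sigma_0^{-1}x)^{a-1}$ on an ellipsoid, with $0<a<1$. For fixed $p$ and $a$, the directional rate for that family is $n^{-a/2}$.

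\section{Computational Method}\label{sec:comp}

We do not know how to minimize $\Psi_n$ efficiently. Instead, we build a short list of parameters that contains one with $D(\theta)\lesssim\eps$. The list is obtained by fitting quadrics with the quantile regression loss of \citet{KB}. Ellipsoids fitted by this loss were studied by \citet{HS}. We use a trace constraint, which makes the fit a linear program, and weights, which remove the need for moments. The final selection is a minimum distance rule \citep{DL} based on Theorem~\ref{thm:formula}(ii).

\begin{algo}\label{alg}
The input consists of four independent samples of size $n$ from $P$.
\begin{enumerate}
\item Compute Tyler's estimator $\tilde\Sigma$ from the differences $\xi_{2i}-\xi_{2i-1}$ of the first sample, following the symmetrization idea of \citet{D}.
\item Let $\tilde\Sigma^{-1/2}\tilde\mu$ be the coordinatewise median of the points $\tilde\Sigma^{-1/2}\xi_i$ of the second sample. From now on use the coordinates $y=\tilde\Sigma^{-1/2}(\xi-\tilde\mu)$. Start a list of centers with $0$ and a list of shapes with $I$.
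\item Let $y_1,\dots,y_n$ be the third sample and $R_i=\|y_i\|$. For each positive multiple $k\le n$ of $\lceil p\sqrt n\rceil$, let $t$ be twice the $k$th smallest $R_i$, and put
\[
\omega_i=\min(1,t^2/R_i^2),\qquad \tau=k\Big/\sum_i\omega_i\in(0,1].
\]
Minimize
\[
\mathcal L_k(q)=\sum_i\omega_i\big[\tau q(y_i)+q(y_i)_-\big]
\]
over the polynomials $q(y)=y^\top Hy+\ell^\top y+\ell_0$ with $H$ symmetric and $\tr H=p$. If the minimizer found has $H\succ0$, add $-H^{-1}\ell/2$ to the centers and $H^{-1}$ to the shapes.
\item Let $\theta_1,\dots,\theta_J$ be all pairs of a listed center and a listed shape. Let $P_n$ be the empirical distribution of the fourth sample, let $Q_j=S_{\theta_j}P_n$, and let $Q_j'$ be the empirical distribution of $n^2$ independent draws from $Q_j$. Return, in the original coordinates, a $Q_j$ that minimizes
\[
\mathrm{score}(j)=\max_{k,l}\ \sup_{T\in\mathcal T(\theta_k,\theta_l)}|Q_j'(T)-P_n(T)| .
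\]
\end{enumerate}
\end{algo}

\begin{theorem}[Optimality of Algorithm~\ref{alg}]\label{thm:algo}
For every $P$ and every $n\ge Cp^2$, the output $\hat P$ satisfies $d(\hat P,P)\lesssim p/\sqrt n$ with probability at least $0.9$.
\end{theorem}

Step 3 solves at most $\sqrt n/p$ linear programs with $O(n+p^2)$ variables. Each has a minimizer because $\mathcal L_k\ge0$. In Step 4 we have $J\le(1+\sqrt n/p)^2$, and each supremum is over four nested families, so it is computed by sorting. The proof uses only that the error in Step 1 is $O(\eps)$. With high probability, $O(|\log\det\Sigma_0|+p+\log n)$ steps of Tyler's iteration achieve this, where $\tr\Sigma_0=p$ \citep[Theorem~1.2]{LR}. The algorithm therefore runs in polynomial time. It does not need to know whether thin shells are present.

\section{An Application to Stochastic Programming}\label{sec:app}

Let $\mathcal X$ be any set of decisions. Suppose that each cost $f(x,\cdot)$ is Borel and is quasi-convex or quasi-concave. The CBR--DRO objective of \citet{CX} is
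\[
v(x)=\rho_{\theta\sim\Pi}\Big(\sup_{F'\in\mathcal M(\theta)}\E_{\xi\sim\EC(\mu,\Sigma,F')}f(x,\xi)\Big),
\]
where $\Pi$ is a distribution of parameters and $\mathcal M(\theta)$ is a nonempty set of radial distributions. We take the risk measure $\rho$ to be monotone and translation invariant with $\rho(0)=0$, and we assume that the inner value is measurable in $\theta$.

\begin{proposition}\label{prop:app}
\begin{enumerate}[label=(\roman*)]
\item For every distribution $Q$,
\[
\sup_{x\in\mathcal X}\sup_{z\in\R}\big|Q(f(x,\cdot)\le z)-P(f(x,\cdot)\le z)\big|\le2d(P,Q).
\]
\item Let $0\le f\le1$. Suppose that $\Pi$ is concentrated on $\{\Psi_n\le\kappa\}$, and that every member of $\mathcal M(\theta)$ is within Kolmogorov distance $\kappa$ of the empirical distribution of the pseudo-radii. Then $\sup_x|v(x)-\E_Pf(x,\xi)|\lesssim\kappa+e_n$.
\end{enumerate}
\end{proposition}

By (i), one run of Algorithm~\ref{alg} estimates the cost distribution of every decision to within $O(p/\sqrt n)$. The bound does not involve the number of decision variables or constraints, and integer decisions are allowed. By (ii), restricting the posterior to parameters with residual $O(p/\sqrt n)$ gives the CBR--DRO model a finite-sample guarantee of the same order for bounded costs.

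\section{Concluding Remarks}

On convex sets, an unknown radial distribution costs only a constant factor in sample size relative to the Gaussian model. To obtain this, the radii must be used in estimating the parameters.

Three questions remain open. First, Theorem~\ref{thm:residual} tolerates corrupted data, but we have not shown this for an efficient algorithm. Second, Theorem~\ref{thm:lower}(ii) assumes a known center, so it does not give the exact error of the joint posterior for location and shape. Third, we have not optimized the constants or tested the algorithm numerically, and its behavior at moderate sample sizes is unknown.

\appendix
\numberwithin{equation}{section}
\section{Lemmas and Proofs}\label{sec:proofs}

\subsection{Lemmas}

\begin{lemma}\label{lem:sphere}
Let $g(u)=u^\top Bu+b^\top u$, where $B$ is symmetric and traceless, and suppose that $\nu=\|B\|_\F/p+\|b\|/\sqrt p>0$.
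\begin{enumerate}[label=(\roman*)]
\item $\E g(U)=0$ and $\E g(U)^2=\frac{2\|B\|_\F^2}{p(p+2)}+\frac{\|b\|^2}p$. Moreover $\E g(U)_+\ge c\nu$, and both $\sigma(g>c\nu)$ and $\sigma(g<-c\nu)$ are at least $c$.
\item $\PP(|W|<x)\gtrsim\min(1,\sqrt p\,x)$ for $x\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write a standard Gaussian vector as $G=\|G\|U$, with independent factors. The first two moments of $g$ follow from those of $G$. We have $\E(G^\top BG)^4\le60\|B\|_\F^4$, $\E(b^\top G)^4=3\|b\|^4$ and $\E\|G\|^{2k}\ge p^k$. Hence $\E g^4\lesssim\nu^4$, while $\E g^2\gtrsim\nu^2$. H\"older's inequality gives
\[
2\E g_\pm=\E|g|\ge(\E g^2)^{3/2}(\E g^4)^{-1/2}\gtrsim\nu .
\]
The Paley--Zygmund inequality for $g_+$ and $g_-$ completes (i).

For (ii), write $G=(G_1,G')$. By the same inequality, $\|G'\|^2\ge(p-1)/2\ge p/4$ with probability at least $1/12$. On this event, $|G_1|<x\sqrt p/2$ implies $|W|<x$. Now use the independence of $G_1$ and $G'$.
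\end{proof}

\begin{lemma}\label{lem:radial}
If $\phi:[0,\infty)\to\R$ has total variation at most one and $\lambda$ is a finite signed measure on $[0,\infty)$, then
\begin{equation}\label{eq:layer}
\Big|\int(\phi-\phi(0))\,d\lambda\Big|\le\sup_{t\ge0}|\lambda((t,\infty))| .
\end{equation}
Consequently, for all distributions $Q,Q'$ and all $\theta$,
\begin{equation}\label{eq:radial}
d(S_\theta Q,S_\theta Q')\le\sup_{t\ge0}|Q(r_\theta>t)-Q'(r_\theta>t)|\le\dA(Q,Q').
\end{equation}
\end{lemma}

\begin{proof}
Write $\phi-\phi(0)=\phi_1-\phi_2$, where the $\phi_j$ are nondecreasing, vanish at zero and satisfy $\sup\phi_1+\sup\phi_2\le1$. Then $\int\phi_j\,d\lambda=\int_0^{\sup\phi_j}\lambda(\phi_j>z)\,dz$. Each set $\{\phi_j>z\}$ is a half-line that excludes zero, which proves \eqref{eq:layer}. For \eqref{eq:radial}, take $f\in\mathcal V$, apply \eqref{eq:layer} to $\phi(r)=f(\mu+r\Sigma^{1/2}u)$ and the difference of the radial distributions, and average over $u$.
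\end{proof}

\begin{lemma}\label{lem:move}
Let $P^\circ=\EC(0,I,F)$. For $v\in\R^p$ and symmetric traceless $B$,
\begin{align}
d(\EC(v,I,F),P^\circ)&\le4\Dloc(\sqrt p\,\|v\|),\label{eq:moveloc}\\
d(\EC(0,e^{2B},F),P^\circ)&\le2\|B\|_\F+5L^*(\|B\|_\F/p).\label{eq:movesh}
\end{align}
\end{lemma}

\begin{proof}
Assume that $v\ne0$ and $B\ne0$. We treat the two cases together. For $j=0$, put $\Phi_s(x)=x+sv$ and $\chi(u)=v^\top u$. For $j=1$, put $\Phi_s(x)=e^{sB}x$ and $\chi(u)=u^\top Bu$. In both cases $(\Phi_s)$ is a group of volume-preserving affine maps, and $\E\chi(U)=0$.

\underline{Step 1: smooth radial measures.} Consider a radial measure with a smooth density $\varphi$, compactly supported in $(0,\infty)$. Put $g(r)=\varphi(r)r^{1-p}$ and
\[
\Lambda_f(s)=\E\int f(\Phi_s(rU))\varphi(r)\,dr,\qquad f\in\mathcal V .
\]
Thus $\Lambda_f(s)$ equals $\int f(x)g(\|\Phi_{-s}x\|)\,dx$ divided by the area of the sphere. Differentiating the smooth factor and using $\E\chi(U)=0$ gives
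\[
\Lambda_f'(0)=-\E\Big[\chi(U)\int_0^\infty\big(f(rU)-f(0)\big)g'(r)r^{p-1+j}\,dr\Big].
\]
By integration by parts,
\[
\int_t^\infty g'(r)r^{p-1+j}\,dr=-t^j\varphi(t)-(p-1+j)\int_t^\infty r^{j-1}\varphi(r)\,dr .
\]
So \eqref{eq:layer} bounds $\Lambda_f'(0)$ uniformly in $f\in\mathcal V$. Since $f\circ\Phi_s\in\mathcal V$, the same bound holds for $\Lambda_f'(s)$. Therefore
\begin{equation}\label{eq:smooth}
|\Lambda_f(1)-\Lambda_f(0)|\le\E|\chi(U)|\Big(\sup_r r^j\varphi(r)+p\int r^{j-1}\varphi(r)\,dr\Big).
\end{equation}

\underline{Step 2: smoothing.} Let $\zeta$ be independent of $r$, with a smooth density that is bounded by $2$ and compactly supported in $(0,1)$.

For $j=0$, put $\beta=\sqrt p\|v\|$ and $h=\beta/p$. Then $\E|\chi|\le h$. Restrict $F$ to $(\beta,R]$. The discarded part changes the difference of expectations by at most its mass. In the retained part, replace $r$ by $r+h\zeta$. By \eqref{eq:layer}, each of the two expectations changes by at most $L(h)$. The new density is at most $2L(h)/h$, and $1/r$ has decreased. By \eqref{eq:smooth}, as $R\to\infty$ the distance is bounded by
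\[
F((0,\beta])+2L(h)+2L(h)+\int_{r>\beta}\frac\beta r\,F(dr)\le4\Dloc(\beta).
\]

For $j=1$, put $h=\|B\|_\F/p$. Then $\E|\chi|\le\sqrt2h$ by Lemma~\ref{lem:sphere}. Restrict $F$ to $[1/R,R]$ and replace $r$ by $re^{h\zeta}$. Each expectation changes by at most $L^*(h)$, and the new density satisfies $r\varphi(r)\le2L^*(h)/h$. As $R\to\infty$, the distance is bounded by $2L^*(h)+\sqrt2(2L^*(h)+ph)$.
\end{proof}

The next two lemmas give the reverse bounds. In each, every radius contributes with the same sign, so different shells cannot cancel.

\begin{lemma}\label{lem:testloc}
Let $X=\delta e_1+rU$, where $\delta>0$, $e_1$ is the first basis vector and $r\sim F$. Put
\[
\Gamma(t)=\PP(\|X\|>t,\,X_1>0)-\PP(\|X\|>t,\,X_1<0).
\]
Then $\sup_{t\ge0}\Gamma(t)\gtrsim\Dloc(\sqrt p\,\delta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sphere}(ii), $\Gamma(0)=\PP(|W|<\delta/r)\gtrsim\int\min(1,\sqrt p\,\delta/r)F(dr)$.

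Next, condition on $r$ and $|W|$. The two equally likely signs of $W$ give $\|X\|=R^\pm$, where $(R^\pm)^2=r^2+\delta^2\pm2r\delta|W|$. The positive sign forces $X_1>0$. Hence
\[
\Gamma(t)\ge\tfrac12\E\big[\one\{R^+>t\}-\one\{R^->t\}\big]=\tfrac12\PP(R^-\le t<R^+).
\]
For $s\ge0$, take $t^2=s^2+\delta^2$. If $r\in(s,s+h]$, then $0<r^2-s^2\le2rh$, so $R^-\le t<R^+$ whenever $|W|\ge h/\delta$. With $h=c\delta/\sqrt p$, Lemma~\ref{lem:sphere}(i) gives $\Gamma(t)\gtrsim F((s,s+h])$. Taking the supremum over $s$ gives $\sup_t\Gamma(t)\gtrsim L(\delta/\sqrt p)$.
\end{proof}

\begin{lemma}\label{lem:testsh}
Let $X=rM^{-1/2}U$, where $r\sim F$, $M\succ0$, $\tr M=p$ and $\alpha=\|M-I\|_\F>0$. Put $V=X/\|X\|$, $Y(u)=p(1-u^\top Mu)$, $\pi=\sigma(Y>0)$ and
\[
\Gamma(t)=\PP(\|X\|>t,\,Y(V)>0)-\pi\,\PP(\|X\|>t).
\]
Then $\sup_{t\ge0}\Gamma(t)\gtrsim\Dsh(\alpha)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sphere}(i) applies to $Y$ with $\nu=\alpha$. In particular, $c\le\pi\le1-c$. The direction $V$ is independent of $r$. With respect to $\sigma$ it has the angular central Gaussian density $Z=\kappa(1-Y/p)^{-p/2}$, where $\kappa$ is a normalizing constant. Moreover $\|X\|=r(1-Y(V)/p)^{-1/2}$. Thus $\Gamma(t)=\int\Gamma_r(t)F(dr)$, where
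\[
\Gamma_r(t)=\mathrm{Cov}_\sigma\big(\one\{Y>0\},\ Z\,\one\{r(1-Y/p)^{-1/2}>t\}\big)\ge0,
\]
because both arguments are nondecreasing functions of $Y$.

Let $z_+$ and $z_-$ be the $\sigma$-averages of $Z$ over $\{Y>0\}$ and $\{Y\le0\}$. Then $z_-\le\kappa$. Since $(1-y/p)^{-p/2}\ge1+y/2$, we also have $z_+\ge\kappa(1+c\alpha)$. As $\E_\sigma Z=1$, it follows that $z_+\ge1$. Therefore
\[
\Gamma(0)=\pi(1-\pi)(z_+-z_-)\gtrsim1-\frac1{1+c\alpha}\gtrsim\min(1,\alpha).
\]

Now let $r\in(te^{-h},t]$, where $h=c\alpha/(2p)$. The event $\|X\|>t$ is the event $1-Y(V)/p<r^2/t^2$. It implies $Y(V)>0$, and it is implied by $Y(V)>2ph=c\alpha$. Since $Z$ increases with $Y$,
\[
\Gamma_r(t)\ge(1-\pi)\,\E_\sigma[Z\one\{Y>c\alpha\}]\ge(1-\pi)\,\sigma(Y>c\alpha)\gtrsim1 .
\]
Hence $\sup_t\Gamma(t)\gtrsim L^*(h)\gtrsim L^*(\alpha/p)$.
\end{proof}

The last lemma shows that Step 3 of Algorithm~\ref{alg} fits any sufficiently heavy thin shell to within a constant multiple of its width.

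\begin{lemma}\label{lem:lp}
For every $C_0\ge1$ there are $K\ge C_0$ and $c_0>0$ with the following property. Let $\eps\le c_0$. Let $y_i=m+r_iAU_i$, $i\le n$, be i.i.d., where $r_i\sim F$, $A=M^{-1/2}$ and $\tr M=p$. Put $\alpha_0=\|M-I\|_\F$ and $\beta_0=\sqrt p\|A^{-1}m\|$, and suppose that
\begin{equation}\label{eq:pilot}
\alpha_0\le C_0\eps,\qquad\int\min(1,\beta_0/r)F(dr)\le C_0\eps .
\end{equation}
Let $s,w\ge0$ satisfy $F([s,s+w])\ge8K\eps$ and $pw\le\alpha_0s+\beta_0$. Then $s>0$, and with probability at least $0.99$, Step 3 lists a shape with $\alpha\lesssim pw/s$ and a center with $\beta\lesssim pw$.
\end{lemma}

\begin{proof}
In this proof, implicit constants may depend on $C_0$ but not on $K$. We take $K$ large and then $c_0$ small.

\underline{Step 1: the scales.} By \eqref{eq:pilot}, $8K\min(1,\beta_0/(s+w))\le C_0$, so $\beta_0\le C_0(s+w)/(8K)$. Together with $2w\le\alpha_0s+\beta_0$, this gives $w\le s$. Hence $s>0$. Put
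\[
\eta=\alpha_0+\beta_0/s\le C_0\eps+C_0/(4K).
\]
Then $pw\le\eta s$, and $\eta$ is as small as we wish. In particular, assume that $\eta\le1/100$. Then $\|A-I\|_\F\le\alpha_0$ and $\|m\|\le2\beta_0/\sqrt p$, so
\begin{equation}\label{eq:Rr}
|R_i-r_i|\le r_i\|(A-I)U_i\|+2\beta_0/\sqrt p\le2\eta\max(s,r_i).
\end{equation}

\underline{Step 2: four events.} Relabel the sample so that $r_1\le\dots\le r_n$, breaking ties by the original index. The $U_i$ remain i.i.d.\ and independent of the radii. Put
\[
z_i=r_iU_i,\quad a_i=\min(1,\beta_0/r_i),\quad N=\lceil Kn\eps\rceil,\quad \psi(u)=(p\,uu^\top-I,\ \sqrt p\,u).
\]
Then $\E\psi(U)=0$, $\|\psi(U)\|=p$ in the Euclidean norm, and $n\eps=p\sqrt n$. We claim that the following hold together with probability at least $0.99$.
\begin{enumerate}[label=(\alph*)]
\item $\max_j\|\sum_{i\le j}\psi(U_i)\|\lesssim n\eps$.
\item $\sum_ia_i\lesssim n\eps$.
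\item There is a multiple $k$ of $\lceil n\eps\rceil$, determined by the radii, such that $r_i\in[s,s+w]$ for all $i$ in the blocks $I_-=\{k-N+1,\dots,k\}$ and $I_+=\{k+1,\dots,k+N\}$.
\item For both blocks $I$, all symmetric traceless $B$ and all $b\in\R^p$,
\[
\sum_{i\in I}(g_i)_+\ge c_1N\nu,\quad\text{where } g_i=z_i^\top Bz_i+b^\top z_i,\quad \nu=\frac{s^2\|B\|_\F}p+\frac{s\|b\|}{\sqrt p},
\]
and $c_1>0$ is universal.
\end{enumerate}
Event (a) follows from Doob's maximal inequality, and (b) from Markov's inequality. For (c), the number of radii in $[s,s+w]$ is binomial with mean at least $8Kn\eps\ge4N$. By Chebyshev's inequality it is at least $3N$ with high probability when $K$ is large. This leaves $N+1$ consecutive choices of $k$, one of which is a multiple of $\lceil n\eps\rceil$.

For (d), condition on the radii. Lemma~\ref{lem:sphere} gives $\E(g_i)_+\ge2c_1\nu$ for $i\in I$. Also, $g_i$ is the inner product of $(s^2B/p,\,sb/\sqrt p)$, which has norm at most $\nu$, with
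\[
\phi_i=\big((r_i/s)^2(pU_iU_i^\top-I),\ (r_i/s)\sqrt p\,U_i\big),\qquad\|\phi_i\|\le4p .
\]
The symmetrization and contraction inequalities give
\[
\E\sup_{\nu\le1}\sum_{i\in I}\big(\E(g_i)_+-(g_i)_+\big)\lesssim p\sqrt N\le N\sqrt{\eps/K}.
\]
Markov's inequality and homogeneity now give (d).

The rest of the proof is deterministic. By (a) and summation by parts, every real sequence $(x_i)$ satisfies
\begin{equation}\label{eq:abel}
\Big\|\sum_ix_i\psi(U_i)\Big\|\lesssim n\eps\Big(|x_n|+\sum_{i<n}|x_{i+1}-x_i|\Big).
\end{equation}
Apply this to the monotone sequences $x_i=1$ and $x_i=a_i$, and use (b). We obtain
\begin{equation}\label{eq:gram}
\sum_iU_iU_i^\top\preceq\frac{C'n}pI,\qquad\sum_ia_iU_iU_i^\top\preceq\frac{C'n\eps}pI,
\end{equation}
where $C'$ depends only on $C_0$.

\underline{Step 3: expansion of the objective.} Take $k$ from (c). By \eqref{eq:Rr}, $R_i\le1.1s$ for $i\le k+N$, and $R_i\ge0.9s$ for $i\ge k$. Hence $1.8s\le t\le2.2s$. Put $\omega_i^0=\min(1,t^2/r_i^2)$. Then $\omega_i=\omega_i^0=1$ for $i\le k+N$. With $\tau_i=\tau-\one\{i\le k\}$, the definition of $\tau$ gives $\sum_i\omega_i\tau_i=0$.

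Write $z=A^{-1}(y-m)$. The polynomial $q_0(y)=\|z\|^2-r_k^2$ is feasible because $\tr M=p$. Any feasible $q$ can be written as
\[
q(y)=q_0(y)+z^\top Bz+b^\top z+\lambda(\|z\|^2-r_k^2)+b_0,
\]
where $B$ is symmetric and traceless and $\tr(M(B+\lambda I))=0$. The last condition gives $\lambda=-\tr((M-I)B)/p$. So, in the notation of (d),
\begin{equation}\label{eq:lambda}
|\lambda|s^2\le\alpha_0\nu .
\end{equation}
We have $q_0(y_i)\le0$ for $i\le k$ and $q_0(y_i)\ge0$ for $i>k$. This gives the following form of the identity of \citet{K}:
\begin{equation}\label{eq:knight}
\mathcal L_k(q)-\mathcal L_k(q_0)=\sum_i\omega_i\tau_i(g_i+\lambda r_i^2)+\sum_{i\le k}\omega_iq(y_i)_++\sum_{i>k}\omega_iq(y_i)_- .
\end{equation}

\underline{Step 4: the linear term.} We show that the first sum in \eqref{eq:knight} has absolute value at most $C_1n\eps\nu$, where $C_1$ depends only on $C_0$.

By \eqref{eq:Rr}, $\omega_ir_i^2\lesssim s^2$. So \eqref{eq:lambda} bounds the part involving $\lambda$ by $O(n\eps\nu)$. Next, $\omega_i^0r_i^2=\min(r_i^2,t^2)$ is monotone in $i$, $\omega_i^0r_i=\min(r_i,t^2/r_i)$ is unimodal, and $\tau_i\in[-1,1]$ has one jump. Thus the sequences $\omega_i^0\tau_ir_i^2/s^2$ and $\omega_i^0\tau_ir_i/s$ have size and variation $O(1)$. By \eqref{eq:abel},
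\[
\Big|\sum_i\omega_i^0\tau_ig_i\Big|\lesssim n\eps\nu .
\]
It remains to bound the effect of replacing $\omega_i$ by $\omega_i^0$, which concerns only $i>k$. For these indices, $r_i\ge s\ge\beta_0$. The logarithm of $\min(1,t^2/x^2)$ is $2$-Lipschitz in $\log x$, so \eqref{eq:Rr} gives
\[
|\omega_i-\omega_i^0|\lesssim\omega_i^0\big(\|(A-I)U_i\|+a_i/\sqrt p\big).
\]
Moreover $\omega_i^0|g_i|\lesssim G_i$, where $G_i=s^2\|BU_i\|+s|b^\top U_i|$. By \eqref{eq:gram},
\[
\sum_i\|(A-I)U_i\|^2\lesssim\frac{n\eps^2}p,\qquad\sum_iG_i^2\lesssim np\nu^2,\qquad\sum_ia_iG_i^2\lesssim n\eps p\nu^2 .
\]
The Cauchy--Schwarz inequality and (b) now give
\[
\sum_i|\omega_i-\omega_i^0||g_i|\lesssim\Big(\frac{n\eps^2}p\cdot np\nu^2\Big)^{1/2}+\frac1{\sqrt p}\big(n\eps\cdot n\eps p\nu^2\big)^{1/2}=2n\eps\nu .
\]

\underline{Step 5: conclusion.} For $i\in I_-\cup I_+$, \eqref{eq:lambda} gives
\[
|q(y_i)-g_i-b_0|=|1+\lambda|\,|r_i^2-r_k^2|\le3sw+3\alpha_0\nu .
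\]
If $b_0\ge0$, apply (d) to $(B,b)$ on $I_-$. If $b_0<0$, apply it to $(-B,-b)$ on $I_+$. In either case the last two sums in \eqref{eq:knight} total at least $N(c_1\nu-3sw-3\alpha_0\nu)$. Since $n\eps\le N/K$, every minimizer $q$ satisfies
\[
0\ge\mathcal L_k(q)-\mathcal L_k(q_0)\ge N\big[(c_1-3\alpha_0-C_1/K)\nu-3sw\big].
\]
Choose $K$ and $c_0$ so that $3\alpha_0+C_1/K\le c_1/2$. Then $\nu\le6sw/c_1$.

In the coordinates $z$, the true parameter is $(0,I)$, and the quadratic part of $q$ has matrix $H'=(1+\lambda)I+B$. For small $\eta$,
\[
\|H'-I\|_\F\le2\|B\|_\F\le\frac{12pw}{c_1s}\le\frac{12\eta}{c_1}\le\frac14 .
\]
So $H'\succ0$, and Step 3 lists the shape $H'^{-1}$ and the center $-H'^{-1}b/2$ in these coordinates. Their errors are $\alpha\le2\|H'-I\|_\F\le24pw/(c_1s)$ and $\beta\le\sqrt p\|b\|\le6pw/c_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}

\begin{proof}
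Rescaling $\Sigma$ does not change $\mathcal E(\theta)$, $S_\theta$, $D(\theta)$ or $\mathcal T(\theta_0,\theta)$. So assume that $\tr M=p$. Let $P'=\EC(\mu,\Sigma_0,F)$. By \eqref{eq:moveloc} and affine invariance,
\begin{equation}\label{eq:PP}
d(P,P')\le4\Dloc(\beta).
\end{equation}
In the coordinates $\Sigma^{-1/2}(x-\mu)$, the distribution $P'$ is the law of $rM^{-1/2}U$.

\underline{Upper bound.} Suppose that $\alpha\le1/2$. Then $M^{-1/2}$ is a scalar multiple of $e^B$, where $B$ is the traceless part of $-\frac12\log M$, and $\|B\|_\F\le\alpha$. By \eqref{eq:movesh} and \eqref{eq:PP}, some $Q'\in\mathcal E(\theta)$ has $d(P,Q')\le5D(\theta)$. Since $S_\theta Q'=Q'$, \eqref{eq:radial} and \eqref{eq:compare} give
\begin{equation}\label{eq:upper}
d(P,S_\theta P)\le d(P,Q')+\dA(Q',P)\lesssim D(\theta).
\end{equation}
If $\alpha>1/2$, then $d(P,S_\theta P)\le1\le2D(\theta)$, so the conclusion of \eqref{eq:upper} still holds.

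\underline{Lower bound.} Let $Q\in\mathcal E(\theta)$, and let $\Delta$ be the supremum in (ii). Since $Q$ is centrally symmetric about $\mu$, we have $Q(T_t^+)=Q(T_t^-)$. Hence $P(T_t^+)-P(T_t^-)\le2\Delta$. Apply Lemma~\ref{lem:testloc} in the coordinates $\Sigma_0^{-1/2}(x-\mu)$, suitably rotated. It gives $\Dloc(\beta)\lesssim\Delta$, which also holds trivially if $\beta=0$. By \eqref{eq:PP}, it follows that $d(P,P')\lesssim\Delta$.

If $\alpha>0$, let $\pi$ be as in Lemma~\ref{lem:testsh}. Then $Q(T_t^1)=\pi Q(T_t^0)$, so
\[
P'(T_t^1)-\pi P'(T_t^0)\le2\big(\Delta+4d(P,P')\big)\lesssim\Delta .
\]
That lemma gives $\Dsh(\alpha)\lesssim\Delta$, which again is trivial if $\alpha=0$. Thus $D(\theta)\lesssim\Delta\le4d(P,Q)$, and (i) is proved.

Finally, the sets $T_t^0=\{r_\theta>t\}$ belong to $\mathcal T(\theta_0,\theta)$. By \eqref{eq:upper} and \eqref{eq:radial},
\[
d(P,Q)\le d(P,S_\theta P)+d(S_\theta P,S_\theta Q)\lesssim D(\theta)+\Delta\lesssim\Delta .\qedhere
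\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:residual}}

\begin{proof}
By the triangle inequality, $|\Psi_n(\theta)-\dA(S_\theta P_n,P)|\le e_n$. Since $S_\theta P_n\in\mathcal E(\theta)$, Theorem~\ref{thm:formula}(ii) and \eqref{eq:compare} give \eqref{eq:cert}. As $S_{\theta_0}P=P$, \eqref{eq:radial} gives $d(S_{\theta_0}P_n,P)\le e_n$. Hence $\Psi_n(\theta_0)\le5e_n$, and $d(S_{\hat\theta}P_n,P)\lesssim e_n+n^{-1/2}$. Replacing $\gamma n$ points changes $e_n$ by at most $\gamma$, so \eqref{eq:vc} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use a standard hypercube construction, similar to that of \citet{DMR20}. Let $m=p(p-1)/2\ge p^2/4$. For $v\in\{-1,1\}^m$, let $E_v$ be the symmetric matrix with zero diagonal and upper entries $v$. Put $\Sigma_v=I+\lambda E_v$, where $\lambda=c/\sqrt n$.

For small $c$, all eigenvalues lie in $[1/2,3/2]$, because $n\ge p^2$. If $v,v'$ differ in one entry, the Kullback--Leibler divergence between $N(0,\Sigma_v)$ and $N(0,\Sigma_{v'})$ is $O(\lambda^2)$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation. Assouad's lemma shows that, for every randomized estimator $\hat v$, there is a $v$ at which the expected Hamming error is at least $m/4$. At this $v$ the Hamming error is at least $m/8$ with probability at least $1/8$, and then
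\begin{equation}\label{eq:assouad}
\|\Sigma_{\hat v}-\Sigma_v\|_\F\ge\lambda\sqrt m\gtrsim\eps .
\end{equation}

\underline{Proof of (i).} Between two centered Gaussians, $\dC$ is at least half the total variation distance. To see this, transform them to $N(0,I)$ and a Gaussian with diagonal covariance. Split the coordinates according to whether the second variance is at least one. The total variation distance is at most the sum of the distances for the two groups. For each group, the set on which the narrower density is at least the wider one is convex.

By \citet[Theorem~1.1]{DMR18}, the total variation distance between $N(0,\Sigma)$ and $N(0,\Sigma')$ is at least $\frac1{100}\min(1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_\F)$. Let $\hat v$ minimize $\dC(\hat P,N(0,\Sigma_{\hat v}))$. On the event \eqref{eq:assouad}, the triangle inequality gives $\dC(\hat P,N(0,\Sigma_v))\gtrsim\eps$.

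\underline{Proof of (ii).} The law of the directions does not depend on $F$. So \eqref{eq:assouad} applies to any $\hat v$ computed from $\hat\Sigma$, with the same $v$ for all $F$. Let $\Sigma_{\hat v}$ be closest to $\bar\Sigma=p\hat\Sigma/\tr\hat\Sigma$ in Frobenius norm, and take $\Sigma_0=\Sigma_v$.

By the definition of $\alpha$, some multiple $\Sigma'$ of $\hat\Sigma$ satisfies $\|\Sigma'-\Sigma_0\|_\F\le\frac32\alpha$. Then $|\tr\Sigma'/p-1|\le\frac32\alpha/\sqrt p$. If $\alpha\le1/4$, it follows that $\|\bar\Sigma-\Sigma_0\|_\F\lesssim\alpha$. Hence \eqref{eq:assouad} implies $\alpha\gtrsim\eps$, and Theorem~\ref{thm:formula}(i) gives the first claim.

For the second claim, let $F$ be concentrated on $(1,e^h]$. Under $Q\in\mathcal E(0,\hat\Sigma)$, the true radius $r_{\theta_0}$ has the law of $r'(1-Y(U)/p)^{1/2}$. Here $r'\ge0$ is independent of $U$, and $Y$ is as in Lemma~\ref{lem:testsh}. The events $\{Y>c\alpha\}$ and $\{Y<-c\alpha\}$ each have probability at least $c$. If $h$ is a small enough multiple of $n^{-1/2}$, then $(1+c\alpha/p)^{1/2}>e^h$. So the radius lies outside $(1,e^h]$ on the first event when $r'\le1$, and on the second event when $r'>1$. The shell $\{1<r_{\theta_0}\le e^h\}$ thus has $P$-probability one and $Q$-probability at most $1-c$. It is the difference of two nested ellipsoids, so $\dC(P,Q)\ge c/2$.
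\end{proof}

\subsection{Proof of Theorem~\ref{thm:algo}}

\begin{proof}
The hypothesis $n\ge Cp^2$ allows us to assume that $\eps$ is below any given universal constant.

\underline{Step 1: the initial estimates.} We use Theorem~1.2 of \citet{FM}. It states that, for $\delta$ below a universal constant and $n'\ge Cp^2/\delta^2$ centered elliptical observations with shape $\Sigma_0$, Tyler's estimator satisfies
\[
\|I-\Sigma_0^{1/2}\tilde\Sigma^{-1}\Sigma_0^{1/2}\|_\F\le\delta
\]
with probability at least $1-\exp(-cn'\delta^2/p^2)$, when both matrices have trace $p$. Our differences are i.i.d., centered elliptical with shape $\Sigma_0$, and almost surely nonzero. So with probability at least $0.99$, the shape error of $\tilde\Sigma$ satisfies $\alpha_0\lesssim\eps$.

Condition on such a $\tilde\Sigma$. Divide the scale between $\Sigma_0$ and $F$ so that $M=\tilde\Sigma^{1/2}\Sigma_0^{-1}\tilde\Sigma^{1/2}$ has trace $p$. Put $A=M^{-1/2}$ and $m=\tilde\Sigma^{-1/2}(\mu_0-\tilde\mu)$. The $j$th coordinate of $\tilde\Sigma^{-1/2}(\xi-\mu_0)$ has the continuous symmetric law of $\kappa_jrW$, for some $\kappa_j\le2$. Let $\Delta_j$ be the Kolmogorov distance between this law and its empirical version in the second sample. Then $\E\Delta_j\lesssim n^{-1/2}$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Since $-m_j$ is the sample median, Lemma~\ref{lem:sphere}(ii) gives
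\[
\int\min(1,\sqrt p\,|m_j|/r)F(dr)\lesssim\int\sigma\big(\{u:\kappa_jr|u_1|<|m_j|\}\big)F(dr)\le2\Delta_j .
\]
Now $\beta_0=\sqrt p\|A^{-1}m\|\le2\sqrt p\sum_j|m_j|$. By subadditivity and Markov's inequality, \eqref{eq:pilot} holds with a universal $C_0$, except with further probability $0.01$. Condition on the first two samples, assuming that \eqref{eq:pilot} holds. The third sample then has the form required in Lemma~\ref{lem:lp}.

\underline{Step 2: a good candidate.} Put $\kappa=8K\eps<1$. Let $w_*$ be the least length of a closed interval of $F$-mass at least $\kappa$. Let $h_*$ be the least $h$ for which some interval $[s,se^h]$ has $F$-mass at least $\kappa$. Both minima are attained, by tightness and upper semicontinuity. A nonempty half-open interval is an increasing union of shorter closed intervals. Hence
\[
L(w_*)\le\kappa,\qquad L^*(h_*)\le\kappa .
\]

If $\alpha_0\le2ph_*$, the initial shape has $\alpha\lesssim\min(\alpha_0,ph_*)$. Otherwise the minimizing interval $[s,se^{h_*}]$ has length $w\le2sh_*\le\alpha_0s/p$. Then, with probability $0.99$, Lemma~\ref{lem:lp} provides a listed shape with $\alpha\lesssim ph_*=\min(\alpha_0,ph_*)$. In both cases,
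\[
\Dsh(\alpha)\lesssim\alpha_0+L^*(h_*)\lesssim\eps .
\]
Similarly, if $\beta_0\le pw_*$ we use the initial center. Otherwise we apply Lemma~\ref{lem:lp} to a minimizing interval of length $w_*$. With probability $0.99$, some listed center has $\beta\lesssim\min(\beta_0,pw_*)$, so
\[
\Dloc(\beta)\lesssim\int\min(1,\beta_0/r)F(dr)+L(w_*)\lesssim\eps .
\]
Since $\alpha$ depends only on the shape and $\beta$ only on the center, some pair $\theta_{j_*}$ has $D(\theta_{j_*})\lesssim\eps$.

\underline{Step 3: selection.} Let $e$ be the largest of $\dA(P_n,P)$ and the numbers $\dA(Q_j',Q_j)$. By \eqref{eq:vc} and a union bound over the $J\le n$ candidates, $e\lesssim\eps$ with probability at least $0.99$. Then \eqref{eq:radial} and Theorem~\ref{thm:formula}(i) give $d(Q_{j_*},P)\lesssim\eps$. Hence
\[
\mathrm{score}(j_*)\le2e+4d(Q_{j_*},P)\lesssim\eps .
\]
If $\hat\jmath$ is the selected index, every $T\in\mathcal T(\theta_{j_*},\theta_{\hat\jmath})$ satisfies
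\[
|Q_{j_*}(T)-Q_{\hat\jmath}(T)|\le2e+2\,\mathrm{score}(j_*)\lesssim\eps .
\]
The fourth sample is independent of the listed centers, and $P$ has no atoms. So the radial distribution of $Q_{j_*}$ almost surely has no mass at zero. Theorem~\ref{thm:formula}(ii), with $Q_{j_*}$ in place of $P$, gives $d(Q_{j_*},Q_{\hat\jmath})\lesssim\eps$. Thus $d(\hat P,P)\lesssim\eps$. The failure probabilities add up to less than $0.1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:app}}

\begin{proof}
Either $\{f(x,\cdot)\le z\}$ or its complement is convex, so (i) follows from \eqref{eq:compare}.

For (ii), let $\Psi_n(\theta)\le\kappa$ and $F'\in\mathcal M(\theta)$. By \eqref{eq:radial} and \eqref{eq:cert}, $d(\EC(\mu,\Sigma,F'),P)\lesssim\kappa+e_n$. Integrating (i) over $z\in[0,1]$ shows that the inner supremum in $v(x)$ is within $C(\kappa+e_n)$ of $\E_Pf(x,\xi)$, for all $x$ and all such $\theta$. Monotonicity and translation invariance of $\rho$ give the same bound for $v(x)$.
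\end{proof}

\end{document}
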